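# Limits of Sparse Crossing: exponential lower bounds for selecting generalizing atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic Machine Learning classifies with a subset of the atoms of the freest semilattice model of a task. Its algorithm, Sparse Crossing, builds this subset one axiom at a time and discards atoms on the way. We prove, without complexity assumptions, that discarding can have an exponential cost.

We construct two-class tasks on $n$ constants, combining data and formal knowledge, that one atom per class solves perfectly and that can be learned from $O(n)$ examples. With high probability, Sparse Crossing stays at chance on these tasks, however long it trains, unless it holds $2^{\Omega(n)}$ atoms or receives $2^{\Omega(n)}$ examples. The bound applies to every rule for keeping atoms, under three conditions. The formal knowledge is in every batch. The first batch is shuffled, and its uncrossed positive axioms are seen only through the dual. One-constant atoms are reintroduced only to repair trace constraints.

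A second construction defeats every inclusion-minimal trace-preserving selection, in any order and with full knowledge of the task. For tasks made of examples alone, we prove a $2^{\Omega(n^{1/3})}$ bound on the batches or atoms that the published random selection needs, provided that batches are large enough and certain one-constant atoms are kept.

## 1 Introduction

A decomposition with exponentially many components is useful only if the relevant ones can be found without computing the rest. The usual approach is to build components gradually and to prune them. Its success depends on whether the pruning rule can recognize a useful component before that component is finished.

Martin-Maroto, Abderrahaman-Elena, Méndez and de Polavieja [1] take this approach to the subdirect decomposition of a semilattice, whose components they call atoms. Their Sparse Crossing algorithm prunes while preserving an invariant, the trace, which ensures that the result fits the current batch. They argue that the surviving atoms generalize. They observe no overfitting on 24 datasets and train without validation data.

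We ask how far these findings can be strengthened into a guarantee. We show that there is no general guarantee even when the rule has one atom per class. Throughout, predictions are made from atoms that contain a class label, as in [1]. Our contributions are:

1. We extend any classification task by random bits and by formal knowledge that preserves all its models and their predictions. On the extended task, every sparse form of Full Crossing loses the useful atoms for good, with high probability. We assume that the knowledge is in every batch, that the first batch is shuffled and crossed without lookahead, and that one-constant atoms are added only on demand (Theorem 1).

2. For inclusion-minimal trace-preserving selections, a smaller extension causes failure with certainty. The only other assumption is that the knowledge is in every batch (Theorem 2).

3. For two classes, correctly labelled examples can replace the formal knowledge. They defeat both the published random selection and minimum-cardinality selection. We assume that these examples are in every batch and that the one-constant atoms of the random bits are kept. For minimum-cardinality selection, the dual must also keep the index of every negative axiom (Theorems 3 and 4).

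4. When the rule has one atom per class, one extra negative axiom per class lets Sparse Crossing learn it from a linear number of examples (Proposition 1).

## 2 Related work

**Algebraic Machine Learning.** The method was introduced in [2], connected to component selection in [1], and evaluated further in [3]. The analysis in [1] describes which subsets of atoms should generalize, and proves that Sparse Crossing satisfies each batch with a model of bounded size. It does not prove that the algorithm finds a generalizing subset. We know of no published lower bound on its generalization.

**Cost of the freest model.** For one label, Full Crossing is the sequential computation of minimal transversals. Takata [4] proved a superpolynomial lower bound for that method, and Boros, Elbassioni and Makino [5] proved a subexponential upper bound for a suitable order. Babin [6] proved that recognizing the complete list of irreducible components of a closure system is coNP-complete. These results concern all components. Ours concern finding one useful component per class.

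**Hardness of finding small models.** The atoms of a label form a CNF formula. Finding a small accurate formula is NP-hard already when two clauses suffice [7, 8, 9]. A single clause, however, is easily learned by elimination [10]. Our first three theorems apply in this easy case. Proposition 1 is elimination expressed as an axiom, with the usual Occam bound [11].

**Lower bounds for restricted algorithms.** The first half of our proof of Theorem 1 uses an idea from lower bounds for backtracking and dynamic programming [12]: many partial solutions look alike until the rest of the input is read. Theorems 1 and 3 are also analogous to the bounds for myopic and randomly branching SAT solvers in [13]. Sparse Crossing rereads its input, stores earlier atoms and recombines them, so we must also show that these mechanisms cannot recover the loss.

**Irrelevant features and correct labels.** Irrelevant features are known to harm nearest-neighbour methods [14], and correctly labelled examples can be used to attack learners [15]. In our constructions a small model that ignores the irrelevant features exists, but the algorithm does not reach it.

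## 3 Framework

### 3.1 Tasks, atoms and readouts

Let $C$ be the set of constants. We identify a term with its set of component constants and an atom with its upper constant segment. Both are then non-empty subsets of $C$, and $\odot$ is union. An atom *meets* a term if they intersect, and *misses* it otherwise. An atom with one constant is a *singleton*.

An atom *discriminates* the pair $(T_L,T_R)$ if it meets $T_L$ and misses $T_R$. It *satisfies* $T_L\le T_R$ if it does not discriminate the pair. A set of atoms is a *model* if all its atoms satisfy the positive axioms and each negative axiom $T_L\not\le T_R$ is discriminated by one of them.

A *base task* has labels $p_1,\dots,p_K$, feature constants $X$, and a distribution of examples $(T,y)$ with $T\subseteq X$. It may also have positive axioms over $X$, such as the chains used for numerical values in [1]. A training example contributes $p_y\le T$ and, for each $y'\ne y$, the axiom $p_{y'}\not\le T$. We assume that the training axioms have a model. We write $L=p_1\odot\cdots\odot p_K$, and $\pi$ for the largest class probability.

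A *label atom* is an atom that meets $L$. A *readout* of a set of label atoms is any prediction rule that depends on a test example only through which of those atoms miss it. The smallest-discriminant rule and the logistic regression of [1] are both readouts, since atoms without labels are removed from the final model [1, Appendices E.6 and E.7].

### 3.2 The dual as a family of sets

Fix a batch of axioms. The *closure* of a term is obtained by repeatedly adding the left side of any positive axiom whose right side it contains. An *index* is a set of one of two kinds:

- the complement of the closure of the right side of a negative axiom;
- an initial singleton, or an atom learned in an earlier batch, that satisfies the positive axioms of this batch.

The second kind corresponds to the pinning terms of [1]. Every index, viewed as an atom, satisfies the positive axioms of the batch.

A *dual* is any family of indices that discriminates every negative axiom of the batch. This definition allows both the optional reduction of the dual [1, Algorithm 4] and the random thinning of pinning terms [1, Appendix E.4].

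By [1, Algorithms 2–4], the trace of an atom is the set of indices in the dual that do not contain it. Say that an index *reaches* a term if it contains an atom of the current model that meets the term. The trace constraints of [1] then read:

- for $T_L\le T_R$, every index in the dual that reaches $T_L$ also reaches $T_R$;
- for $T_L\not\le T_R$, some index in the dual reaches $T_L$ but not $T_R$.

### 3.3 Sparse forms of Full Crossing

A *run* maintains a set of atoms, the *master model*, which initially consists of all singletons. It processes each batch in three steps.

1. It chooses a dual.
2. It adds some singletons to the master model.
3. It crosses the positive axioms one at a time. The *partners* for $T_L\le T_R$ are the atoms of the master model that meet $T_R$. Each atom $\phi$ that discriminates the axiom is replaced by its *children* $\phi\cup\chi$, where $\chi$ ranges over a selected set $S_\phi$ of partners. Further atoms may be discarded after each crossing.

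Once an axiom has been crossed, all atoms of the master model satisfy it for the rest of the batch. At the end, the master model must be a model of the batch, and we call its atoms *learned*. The label atoms of the final model in [1] are learned atoms.

We use the following properties of runs.

**Addition on demand.** A singleton $\{c\}$ is added only when a trace constraint fails for a positive axiom with $c$ on its right side, or for a negative axiom with $c$ on its left side.

**No lookahead.** Every choice in the first batch depends only on the training examples, the negative axioms, the indices, the positive axioms crossed up to and including the current one, and private randomness. The rule may use unlimited computation and remember everything it has seen.

**Minimal selection.** The set $S_\phi$ is *trace-preserving* if every index in the dual that contains $\phi$ contains a member of $S_\phi$. A selection is *minimal* if it is trace-preserving and no proper subset is. It is *minimum* if it has the smallest size among trace-preserving sets.

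**Random selection.** While some index in the dual contains $\phi$ but no member of $S_\phi$, take such an index and add a uniformly random partner contained in it.

The published algorithm [1, Algorithms 1–8] adds singletons on demand and uses random selection. It has no lookahead, because all singletons are already present in the first batch and its later steps use only the current axiom and the traces. Minimum selection is the ideal that it aims at [1, Appendix D.8].

### 3.4 Blind atoms

All our constructions append independent uniform bits to every base example, in training and in testing. Bit $i$ is encoded as a black-and-white pixel, by exactly one of two new constants $a_i,b_i$. Fix $g\ge1$. An atom is *blind* if it meets $\{a_i,b_i\}$ for at least $g$ different bits $i$.

**Lemma 1.** *Every readout of $Z$ blind label atoms has test accuracy at most $\pi+Z\,2^{-g}$. If exactly $g$ bits are appended and each atom misses one of $m$ base training examples, the accuracy is also at most $\pi+m\,2^{-g}$, whatever $Z$ is.*

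The proof is in Appendix A. It remains to show that all learned label atoms are blind.

## 4 Lower bounds

### 4.1 Every sparse rule without lookahead

Take any base task and append $g$ bits. Add the constants $t$, $e$, $u_i$ for $1\le i\le g$, and $x_j^0,x_j^1$ for $1\le j\le k$, where $k\ge1$. For a *key* $w\in\{0,1\}^k$, add the following axioms for all $i$ and $j$:

$$L\le u_i, \tag{1}$$

$$u_i\le x_j^0\odot x_j^1\odot a_i\odot b_i, \tag{2}$$

$$x_j^{w_j}\le t, \tag{3}$$

$$t\le a_i\odot b_i, \tag{4}$$

$$x_j^0\odot x_j^1\le e. \tag{5}$$

The *anchor* of a pair $(u,c)$ of constants is the negative axiom $u\not\le\bigodot(C\setminus\{u,c\})$. Add the anchors of $(u_i,a_i)$ and $(u_i,b_i)$ for every $i$.

To avoid the bits, a label atom must choose $x_j^{1-w_j}$ for every $j$. The dual does not reveal these choices. The anchors then keep two atoms that make it unnecessary, as far as the trace is concerned, ever to try again.

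**Theorem 1.** *(i) Every model of the base training axioms extends to a model of the new axioms with the same number of label atoms. Each extended label atom misses the same examples as before.*

*(ii) Draw $w$ uniformly. Consider a run that has the added axioms in every batch, adds singletons on demand, and crosses the first batch in uniformly random order without lookahead. For every $P$, with probability at least*

$$1-gP\,(7/8)^k,$$

*either the master model exceeds $P$ atoms during the first batch, or every label atom learned in any batch is blind.*

The proof is in Appendix B. The theorem places no limit on the number of batches, or on memory after the first batch. It covers rules that rank atoms by age, width or discriminative power.

The *one-feature task* has two equally likely classes, and its example of class $y$ is a single constant $c_y$. The two atoms $\{p_y,c_y\}$ solve it.

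**Corollary 1.** *Extend the one-feature task with $k=11g$, so that it has $n=25g+6$ constants. One atom per class still solves it. Train a run as in Theorem 1(ii) on $m$ examples. With probability at least $1-g2^{-g}$, either its master model exceeds $2^g$ atoms, or every readout of learned label atoms that discriminate negative training axioms has accuracy at most $\tfrac12+m2^{-g}$.*

This follows from Lemma 1 and $(7/8)^{11}<1/4$, since label atoms cannot discriminate anchors. The subset selection of [1, Appendix E.6] returns only atoms of the kind in the corollary.

Both exponents are optimal up to constant factors. Full Crossing holds fewer than $2^n$ atoms. There are also fewer than $2^n$ possible examples, so $O(2^n/\varepsilon)$ samples suffice for error $\varepsilon$ by memorization.

### 4.2 Minimal selections with full knowledge

Take any base task and append $g$ bits. For each $i$, add constants $u_i,v_i$ and the axioms

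$$L\odot u_i\le a_i\odot b_i\odot v_i,\qquad L\odot v_i\le a_i\odot b_i\odot u_i. \tag{6}$$

Add the anchors of $(u_i,a_i)$, $(u_i,b_i)$, $(v_i,a_i)$ and $(v_i,b_i)$.

**Theorem 2.** *Every base model extends as in Theorem 1(i). In every run that uses minimal selections and has the added axioms in every batch, all learned label atoms are blind. The order of the axioms, the duals, the added singletons and the discarded atoms may be chosen with full knowledge of the task.*

The proof is in Appendix B.

**Example 1.** Take MNIST with 50,000 training images, encoded as in [1]. Add 30 random pixels and the corresponding 180 axioms. Every model of the original task survives with unchanged predictions. Yet after training with minimal selections and the subset selection of [1], every readout is within $5\cdot10^{-5}$ of the best constant prediction, or worse.

### 4.3 Training examples alone

Take a base task with labels $p_0,p_1$, with $d$ features and no formal knowledge. Append $2g$ bits, indexed by *groups* $(y,i)$ with $y\in\{0,1\}$ and $1\le i\le g$. For each group, introduce constants $s^y_{i,1},\dots,s^y_{i,h}$ and add $h$ training examples of class $y$:

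$$s^y_{i,r}\odot a^y_i\odot b^y_i,\qquad 1\le r\le h. \tag{7}$$

These examples are sparse terms, like table rows with missing entries.

Consider any base model in which each label atom has one label and both labels occur. Adding all the constants $s^y_{i,r}$ to its atoms with label $p_y$ gives a model of the enlarged training set. Its predictions on base examples are unchanged.

Call a run *regular* if the following hold:

- each batch consists of examples, with both axioms of each example;
- each batch contains all the added examples;
- the singletons $\{a^y_i\}$ and $\{b^y_i\}$ are never discarded.

The last condition holds for [1, Algorithm 1] when no pinning terms are dropped. Each of these singletons is then an index, and a trace-preserving simplification must keep it.

**Theorem 3.** *Let $\nu=d+4g+2$, $\ell=\lceil\log_{4/3}(2g\nu4^g)\rceil$ and $h=\nu\ell$. Consider a regular run with random selection, in which all other choices are arbitrary functions of the past and of the task. With probability at least $1-2^{-g}$, every learned label atom is blind for as long as the run has used at most $2^{g/2}$ batches and its master model has never held more than $2^{g/2}$ label atoms.*

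The proof is in Appendix C.

The added examples can come from the data distribution itself. Give the $E=2gh$ added examples total probability $\delta$, shared equally. A batch of $B$ distinct training positions, chosen independently of the data, omits one of them with probability at most $Ee^{-\delta B/E}$.

For the one-feature task, both $E$ and the number $n$ of constants are $\Theta(g^3)$. So batches of size at least a suitable multiple of $g^4/\delta$ all contain the added examples, over $2^{g/2}$ batches, with probability at least $1-2^{-g}$. The rule has one atom per class. Nevertheless, if the bit singletons are kept, the accuracy stays below $\tfrac12+\delta+o(1)$ with high probability until the run has used $2^{\Omega(n^{1/3})}$ batches or atoms.

A small change defeats minimum selection as well. Take $h=1$, write $s^y_i=s^y_{i,1}$, and introduce constants $e_0,e_1$. For each group $(y,i)$, add two further examples, this time of class $1-y$:

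$$e_{1-y}\odot s^y_i\odot a^y_i,\qquad e_{1-y}\odot s^y_i\odot b^y_i. \tag{8}$$

**Theorem 4.** *Every base model of the above kind extends to a model with four more label atoms and unchanged predictions on base examples. In every regular run that uses minimum selections and keeps the index of every negative axiom in its duals, all learned label atoms are blind.*

The proof is in Appendix C. For the one-feature task there are $n=6g+6$ constants, and three atoms per class suffice. The run needs $2^{\Omega(n)}$ atoms to gain a constant advantage on base examples, regardless of the training time.

### 4.4 One extra axiom per class

The one-atom tasks above are easy once the learner asks for a single atom that discriminates all the negative examples together.

**Proposition 1.** *Consider a consistent task on $n$ constants with $K\ge2$ classes, all present in the training set. Suppose that for each $y$ some atom has $p_y$ as its only label, satisfies the positive formal knowledge, and meets exactly the examples of class $y$. Add the axioms*

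$$p_y\not\le\bigodot\{T:\ T\text{ is a training example of another class}\}, \tag{9}$$

*run Sparse Crossing on one batch containing all the axioms, and keep one atom discriminating each axiom (9). If the $m$ training examples are independent and $m\ge(Kn\ln2+\ln(1/\eta))/\varepsilon$, the probability of obtaining test error above $\varepsilon$ is at most $\eta$.*

The proof is in Appendix A. The proposition escapes Theorem 1 because the indices of (9) can reveal the key.

## 5 Discussion

The trace ensures that each negative axiom can be discriminated by some atom. Generalization requires one atom to discriminate many of them. In our constructions, two children containing $a_i$ and $b_i$ cover the same indices as one useful child. Each substitution is harmless for the trace, but $g$ of them reduce the test coverage of an atom by a factor of $2^g$.

Pinning terms do not undo this loss. They rebuild atoms inside previously learned ones, and those already contain the bits. In Theorem 2, even the two-constant non-redundant atom $\{u_i,v_i\}$ is never learned.

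The stopping criterion of [1] does not detect the failure. After a batch containing the whole training set, every training axiom holds. A validation set would reveal the chance-level accuracy at once. A general guarantee for Sparse Crossing must therefore restrict the tasks or change the algorithm, for example by adding indices such as those of (9).

## 6 Limitations

The tasks are adversarial, and our results do not contradict the measurements in [1, 3]. We analyse the published pseudocode and have not run the released software.

Theorem 1 uses its conditions on the run. A rule that reads the key in advance, or remembers it and later reintroduces the singletons $\{u_i\}$, can build the useful atoms. Theorems 2–4 allow such restarts but apply to specific selection rules.

Theorems 3 and 4 do not cover runs that discard the bit singletons. This can happen under the thinning of pinning terms used in the experiments of [1]. Theorems 1 and 2 do allow that thinning.

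We do not know whether the exponent $1/3$ obtained from Theorem 3 is optimal. We also do not know whether a bound without formal knowledge holds when every example is a complete black-and-white image.

## Appendices

- **Appendix A: Test accuracy.** Proofs of Lemma 1 and Proposition 1.
- **Appendix B: Tasks with formal knowledge.** Proofs of Theorems 1 and 2.
- **Appendix C: Tasks made of examples.** Proofs of Theorems 3 and 4.

## A Test accuracy

*Proof of Lemma 1.* Fix the base part of the test example and its class. A blind atom misses the example only if each of $g$ independent bits avoids a prescribed value. This has probability at most $2^{-g}$. So, except with probability $Z2^{-g}$, all the atoms meet the example.

The prediction that a readout makes on this pattern does not depend on the example, so it is correct with probability at most $\pi$. This gives the first bound.

Now suppose that exactly $g$ bits are appended. A blind atom that misses a training example contains the constant opposite to each of that example's bits. It can therefore miss a test example only if the two examples have the same $g$ bits. The test bits equal those of some training example with probability at most $m2^{-g}$. □

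*Proof of Proposition 1.* The assumed atoms satisfy all the positive axioms and discriminate (9). Adding them to any model of the task gives a model of the enlarged batch. Sparse Crossing therefore returns a model of that batch [1, Appendix D].

The atom $\chi_y$ kept for class $y$ contains $p_y$, so it meets all training examples of class $y$. By (9), it misses all the others. Predict class $y$ when $\chi_y$ is the only kept atom that meets the example. This classifier has no training error.

There are fewer than $2^{Kn}$ such classifiers. One with test error above $\varepsilon$ fits the sample with probability at most $e^{-\varepsilon m}$. A union bound gives the result. □

## B Tasks with formal knowledge

### B.1 Indices and anchors

**Lemma 2.** *In the construction of Section 4.1 or 4.2, consider a batch containing the added axioms.*

*(i) The index of a negative axiom that comes from an example meets $\{a_i,b_i\}$ for every $i$. It does not depend on the key.*

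*(ii) For an anchored pair $(u,c)$, the atom $\{u,c\}$ is the only one that satisfies the positive axioms and discriminates the anchor. It belongs to every dual, and to the master model at the end of the batch.*

*Proof.* (i) No bit constant occurs on the left of a positive axiom. So the closure of an example contains exactly one of $a_i,b_i$.

The right side of each added positive axiom contains both constants of some bit, or one of $u_i,t,e$. The latter constants occur in no example, and only added axioms can put them in a closure. Hence no added axiom is ever applied in computing the closure of an example.

(ii) An atom that discriminates the anchor is $\{u\}$ or $\{u,c\}$. The first violates (2) or (6). The second satisfies every positive axiom, because $c$ occurs on no left side and every positive axiom with $u$ on its left has $c$ on its right. Both the dual and the final master model must discriminate the anchor with sets that satisfy the positive axioms. □

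### B.2 Proof of Theorem 1

(i) Add $e$, all the $u_i$ and all the $x_j^{1-w_j}$ to each label atom. The resulting atoms satisfy (1)–(5). They miss the same examples as before, since the added constants occur in no example. Keep the other base atoms unchanged, and include the atoms $\{u_i,a_i\}$ and $\{u_i,b_i\}$ for the anchors.

(ii) We show that every learned atom $\phi$ has the following property:

$$\text{for every } i,\qquad u_i\in\phi\ \Longrightarrow\ \phi\cap\{a_i,b_i\}\ne\emptyset. \tag{10}$$

By (1), a learned label atom contains every $u_i$. So (10) makes it blind.

**The first batch.** The indices of this batch do not depend on $w$. For indices of negative axioms, this is Lemma 2. The other indices are the singletons that satisfy the batch. Every $\{x_j^c\}$ violates (5), and the axioms (3) exclude no other singleton.

Generate the order by giving independent uniform times in $[0,1]$ to the positive axioms, independently of $w$. Let $M$ be the master model immediately after the last crossing with time below $1/2$, or the initial model if there is no such crossing. Let $U$ be the set of $j$ whose axiom (3) has time above $1/2$. Let $J_i$ be the set of $j\in U$ for which axiom (2) with indices $i,j$ has time below $1/2$.

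Condition on the training examples, all the times, the randomness of the run, and the bits $w_j$ with $j\notin U$. Because the run has no lookahead, these determine $M$. The bits $w_j$ with $j\in U$ remain independent and uniform.

Call an atom of $M$ *good for $i$* if it contains $u_i$ but none of $a_i,b_i,x_1^{w_1},\dots,x_k^{w_k}$. An atom of $M$ satisfies all the axioms already crossed. So, if it contains $u_i$ and misses $\{a_i,b_i\}$, it contains $x_j^0$ or $x_j^1$ for each $j\in J_i$. It is then good for $i$ with conditional probability at most $2^{-|J_i|}$.

For fixed $i$, each $j$ lies in $J_i$ independently with probability $1/4$. Therefore

$$\Pr\big[\,|M|\le P\text{ and some atom is good for some }i\,\big]\le\sum_{i=1}^g P\,\mathbb E\,2^{-|J_i|}=gP\Big(\frac34+\frac18\Big)^k .$$

Suppose that no atom is good. Let $\phi$ be learned in the first batch, with $u_i\in\phi$. It is a union of atoms of $M$, one of which contains $u_i$. So $\phi$ contains $a_i$, $b_i$ or some $x_j^{w_j}$. In the last case it contains $t$ by (3), and then $a_i$ or $b_i$ by (4). This proves (10) for the first batch.

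**Later batches.** Assume (10) for all atoms learned so far. We first check that every index of the next batch satisfies (10). For indices of examples and anchors, this follows from Lemma 2. For learned atoms it is the assumption. The singleton $\{u_i\}$ is not an index, because it violates (2).

Only two kinds of trace constraint could cause $\{u_i\}$ to be added: that of $L\le u_i$, and those of the two anchors with left side $u_i$. By Lemma 2, the master model enters the batch containing $\{u_i,a_i\}$ and $\{u_i,b_i\}$. We show that these constraints hold, whatever other singletons are added.

- An index that reaches $L$ contains a label, so it contains $u_i$ by (1). By (10), it contains $\{u_i,a_i\}$ or $\{u_i,b_i\}$. It therefore reaches $u_i$.
- The index $\{u_i,a_i\}$ is in the dual. It reaches $u_i$ and is disjoint from the right side of its anchor. The same holds for $\{u_i,b_i\}$.

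Hence no $\{u_i\}$ is added, and every atom satisfies (10) when crossing begins. Unions preserve (10), so the atoms learned in this batch satisfy it too. □

### B.3 Proof of Theorem 2

To extend a base model, add all the $u_i$ and $v_i$ to each label atom, and include the anchored pairs as atoms. The extended atoms satisfy (6) and miss the same examples as before.

Fix $i$ and omit it from the notation. We prove by induction over the batches that every learned atom containing $u$, $v$ or a label meets $\{a,b\}$.

By the induction hypothesis and Lemma 2, every index containing $u$ or $v$ meets $\{a,b\}$. When crossing begins, the only atoms that can contain $u$ or $v$ and miss $\{a,b\}$ are $\{u\}$ and $\{v\}$. This remains true until one of the two axioms (6) for this $i$ is crossed, because no other positive axiom mentions $u$ or $v$.

By symmetry, assume that the first one crossed is $L\odot u\le a\odot b\odot v$. The singleton $\{u\}$ is not a partner. If it is present, it discriminates the axiom and is replaced.

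The dual contains $\{u,a\}$ and $\{u,b\}$. So the selection for $\{u\}$ includes partners $\chi$ and $\chi'$ with

$$a\in\chi\subseteq\{u,a\},\qquad b\in\chi'\subseteq\{u,b\}.$$

Every index containing $u$ meets $\{a,b\}$, so it contains $\chi$ or $\chi'$. By minimality, no other partner is selected.

After this crossing, every atom containing $u$ meets $\{a,b\}$, and unions preserve this for the rest of the batch. A learned atom containing $v$ or a label satisfies $L\odot v\le a\odot b\odot u$. It thus contains $a$, $b$ or $u$, and in each case it meets $\{a,b\}$. This completes the induction. Since $i$ was arbitrary, all learned label atoms are blind. □

## C Tasks made of examples

### C.1 Basic results

A *$y$-atom* is an atom containing $p_y$. It is *open* for the group $(y,i)$ if it misses $\{a^y_i,b^y_i\}$. A label atom that is open for no group is blind.

**Lemma 3.** *In either construction of Section 4.3, consider a regular run with random or minimum selection.*

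*(i) Atoms without labels are singletons. A $y$-atom consists of $p_y$ and constants that occur in examples of class $y$. The partners selected for it are singletons or $y$-atoms.*

*(ii) If no atom learned earlier is open for $(y,i)$, every index containing $p_y$ meets $\{a^y_i,b^y_i\}$.*

*Proof.* (i) We use induction over the run. The index of an example omits that example's label, so every index has at most one label. Only label atoms are replaced, and a $y$-atom is replaced only when an example of class $y$ is crossed.

Under either selection rule, a selected partner lies in an index that also contains the replaced atom. So the partner is a singleton from that example, or a $y$-atom. The child has the stated form.

(ii) An index of a negative axiom that contains $p_y$ comes from an example of class $1-y$. No such example contains both $a^y_i$ and $b^y_i$, and its closure adds only labels. Learned atoms are covered by the assumption. The singleton $\{p_y\}$ is not an index, because it violates the positive axioms of (7). □

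**Lemma 4.** *Suppose that $\{a\}$ and $\{b\}$ are partners, and that every index containing $\phi$ meets $\{a,b\}$. Random selection for $\phi$ chooses any other given partner $\sigma$ with probability at most $3/4$.*

*Proof.* During the selection, set $f=0$ if $\sigma$ has been chosen. Otherwise set $f=2^{j-2}$, where $j$ counts how many of $\{a\},\{b\}$ have been chosen.

The index used in a draw contains $\{a\}$ or $\{b\}$. That singleton has not been chosen yet, since the index contains no chosen partner. It is at least as likely to be drawn as $\sigma$. Drawing it increases $f$ by $f$, and drawing $\sigma$ decreases $f$ by $f$. No other draw decreases $f$.

Thus the expectation of $f$ never falls below its initial value $1/4$. The selection ends after boundedly many draws, with $f\le1$, and with $f=0$ if $\sigma$ was chosen. So $\sigma$ is left out with probability at least $1/4$. □

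### C.2 Proof of Theorem 3

Halt the run if it exceeds either bound in the theorem. Consider a batch such that no atom learned earlier is open for any group. Repeated copies of an axiom have no effect within a batch, so we consider only its first crossing.

**Crossing an added example.** Write the axiom as $p_y\le s\odot a\odot b$. We claim that, until it is crossed, every atom containing $s$, other than $\{s\}$, meets $\{a,b\}$.

At the start of the batch, such an atom is a previously learned $y$-atom by Lemma 3(i), so the claim holds. It is preserved because $s$ occurs in no other positive axiom, so $\{s\}$ is not a partner in any earlier crossing.

Consequently, every atom that is open for this example's group lacks $s$ and is replaced at this crossing. Its only possible open child is its union with $\{s\}$. By Lemmas 3(ii) and 4, that child is created with conditional probability at most $3/4$.

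**Limiting the number of open atoms.** Other crossings can multiply the open atoms, so we follow them by rank. The *rank* of an atom is its number of constants that are not of the form $s^y_{i,r}$. A label atom has rank between $1$ and $\nu$.

When a base example is crossed, every child has greater rank than the atom it replaces. When an added example is crossed, the claim shows that at most one child has the same rank.

Fix a group, and let $N_q$ be the number of atoms in the master model that are open for it and have rank at most $q$. An open child comes from replacing an open atom. So, once $N_{q-1}=0$, the following hold for the rest of the batch:

- $N_{q-1}$ stays zero;
- $N_q$ never increases;
- each added example of this group multiplies the conditional expectation of $N_q$ by at most $3/4$.

Split the $h=\nu\ell$ examples of the group, in their order of crossing, into $\nu$ consecutive blocks of length $\ell$. Initially $N_0=0$. If $N_{q-1}=0$ before block $q$, the probability that the run completes the block with $N_q>0$ is at most $2^{g/2}(3/4)^\ell$. If this happens for no block, then $N_\nu=0$, and no atom learned in the batch is open for the group.

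There are at most $2^{g/2}$ batches, $2g$ groups and $\nu$ blocks. The probability that an open atom is ever learned is therefore at most

$$2^{g/2}\cdot2g\nu\cdot2^{g/2}(3/4)^\ell\le2^{-g}.\qquad\square$$

### C.3 Proof of Theorem 4

Extend each $y$-atom of the base model by $e_y$ and all the $s^y_i$. For each $y$, add the two atoms

$$\{p_y,e_y\}\cup X\cup\{a^y_i:1\le i\le g\},\qquad \{p_y,e_y\}\cup X\cup\{b^y_i:1\le i\le g\}.$$

All these $y$-atoms meet every training example of class $y$. The extended atoms miss the examples (7) of class $1-y$, and each example (8) of class $1-y$ is missed by one of the two new atoms. The new atoms miss no base example, so predictions on base examples are unchanged.

Now fix a group $(y,i)$ and write $s,a,b$ for its constants. We prove by induction over the run that no $y$-atom contains $s$. A learned $y$-atom meets $\{s,a,b\}$ by (7), so this also shows that no learned atom is open for the group. In particular, Lemma 3(ii) applies in each batch.

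The only example of class $y$ that contains $s$ is $s\odot a\odot b$. By Lemma 3(i), a first $y$-atom containing $s$ could arise only when this example is crossed.

Let $\phi$ be an atom replaced in that crossing. It misses $\{s,a,b\}$, and by Lemma 3(i) it contains neither $p_{1-y}$ nor $e_{1-y}$. It therefore lies in the indices of both examples (8), namely

$$C\setminus\{p_{1-y},e_{1-y},s,a\}\qquad\text{and}\qquad C\setminus\{p_{1-y},e_{1-y},s,b\}.$$

No partner lies in both indices, because a partner must meet $\{s,a,b\}$. So a trace-preserving selection includes two distinct partners, neither of which contains $s$.

By Lemma 3(ii), the selection $\{\{a\},\{b\}\}$ is trace-preserving. A minimum selection thus has exactly two members, and no child contains $s$. This completes the induction. No learned label atom is open for any group, so all are blind. □
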